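# Reducing the Cost of Objective Consistency in Heterogeneous Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When federated clients complete different numbers $\tau_i$ of local steps, normalized averaging (FedNova) targets the correct objective $\sum_i p_iF_i$, but it amplifies the noise of slow clients. Its leading non-convex error term is proportional to $(\sum_i p_i^2/\tau_i)^{1/2}$, as is that of later methods regarded as optimal. This paper shows that, under the assumptions of the original analysis, this factor can be lowered to $\sum_i p_i^{3/2}/\sqrt{\tau_i}$. With $m$ equally weighted clients, this saves up to a factor of order $m$ in communication rounds. The method, FedMemo, averages each client's normalized gradients over its own time scale. We also prove a lower bound for all randomized algorithms. It matches the new leading term up to a constant when the ratios $p_i/\tau_i$ take a bounded number of values, and up to the square root of a logarithm in general.

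## 1 Introduction

In federated learning [2], clients train a shared model by alternating local computation with aggregation at a server. They differ both in their data and in how much work they finish per round. Wang et al. [1] showed that plain averaging then optimizes a wrongly weighted objective. They proved a convergence theorem for a general family of update rules, and derived from it FedNova, which restores the intended weights.

**Objective Consistency Amplifies the Noise of Slow Clients.** FedNova gives client $i$ the weight $p_i$ however few gradients that client has computed. Its aggregated gradient has variance of order $\sigma^2\sum_ip_i^2/\tau_i$, which a single straggler can dominate. With smoothness $L$, initial gap $\Delta$ and tuned learning rates, the leading term of the squared gradient norm after $T$ rounds is

$$\sigma\sqrt{\frac{L\Delta}{T}}\cdot\Big(\sum_{i=1}^m p_i\,\frac{p_i}{\tau_i}\Big)^{1/2}. \tag{1}$$

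The best later guarantees [3, 4, 5] depend on the clients' speeds in the same way.

**The Need for Client-Specific Time Scales.** A lower bound matching (1) is known [3], but its function class constrains only the smoothness of the global objective. In the setting of [1], every local objective is smooth. A client's contribution $p_i\nabla F_i$ is then $p_iL$-Lipschitz, so the gradients of a slow client with small weight stay useful for many rounds. They can be averaged over a long period without delaying everyone else.

**An Improved Convergence Theorem.** In Section 4 we give each client a memory length. When all lengths equal one, our theorem recovers the main theorem of [1], with a weighted average in place of its worst-client drift term. With tuned lengths, (1) becomes

$$\sigma\sqrt{\frac{L\Delta}{T}}\cdot\sum_{i=1}^m p_i\Big(\frac{p_i}{\tau_i}\Big)^{1/2}. \tag{2}$$

By Jensen's inequality, (2) is smaller than (1) unless $\tau_i\propto p_i$. The local solvers and the communication per round are unchanged.

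**Near-Optimality Among All Algorithms.** In Section 5 we also choose the aggregation weights, trading a small bias for lower noise. We then prove a nearly matching lower bound for arbitrary $p_i$ and $\tau_i$.

## 2 System Model and Prior Work

**The Heterogeneous Setting.** The goal is a near-stationary point of $F=\sum_{i=1}^mp_iF_i$ on $\mathbb R^d$, where $p_i>0$ and $\sum_ip_i=1$. Client $i$ computes $\tau_i\ge1$ stochastic gradients of $F_i$ per round, and $\tau_\Sigma=\sum_i\tau_i$. For a probability vector $w$, the surrogate objective is $\widetilde F=\sum_iw_iF_i$. The positive numbers $\Delta$ and $\widetilde\Delta$ are upper bounds on $F(x^{(0)})-\inf F$ and $\widetilde F(x^{(0)})-\inf\widetilde F$. The symbols $\lesssim$ and $\gtrsim$ hide only absolute constants.

**The FedNova Baseline.** In [1], client $i$ returns a normalized gradient $d_i^{(t)}$. This is the average of its stochastic gradients in round $t$, weighted by a nonnegative vector $a_i$ that describes its local solver. The server sets $x^{(t+1)}=x^{(t)}-\gamma\sum_iw_id_i^{(t)}$, where $\gamma=\eta\tau_{\rm eff}$ and $\eta$ is the local learning rate. FedNova is the case $w=p$.

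Under Assumptions 1–3 below and for small learning rates, Theorem 1 of [1] bounds the average of $\mathbb E\|\nabla\widetilde F(x^{(t)})\|^2$ by

$$\frac{4\widetilde\Delta}{\gamma T}+4\gamma L\sigma^2\sum_i\frac{w_i^2\|a_i\|_2^2}{\|a_i\|_1^2}+6\eta^2L^2\sigma^2B+12\eta^2L^2\kappa^2C. \tag{3}$$

Here $B=\sum_iw_i(\|a_i\|_2^2-a_{i,-1}^2)$, $C=\max_i\|a_i\|_1(\|a_i\|_1-a_{i,-1})$, and $a_{i,-1}$ is the last entry of $a_i$.

**Time Complexity of Asynchronous Methods.** Suppose $p_i=1/m$ and client $i$ needs $t_i$ seconds per gradient. Malenia SGD [3] reaches $\mathbb E\|\nabla F\|^2\le\varepsilon$ in time of order

$$\frac{L_F\Delta}{\varepsilon}\,t_{\max}+\frac{L_F\Delta\sigma^2}{m\varepsilon^2}\cdot\frac1m\sum_it_i, \tag{4}$$

where $L_F\le L$ is the smoothness of $F$. This is optimal when only $F$ is assumed smooth [3]. Ringleader ASGD [4] and Rescaled ASGD [5] make smoothness assumptions on the local objectives, and their leading terms contain the same arithmetic mean. Tyurin [6] asks which assumptions improve this dependence. He shows that, for strongly convex problems, gradient and Hessian similarity do not.

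**Momentum, Sliding and Biased Weights.** The trade-off between noise and lag in a moving average is well known [7]. Momentum with one parameter common to all clients is analyzed in [8, 9, 10], and our descent argument follows this line of work. Treating a smoother summand on a slower time scale is the idea behind gradient sliding [11]. Rodio et al. [12] trade optimization error against a total-variation bias when clients are intermittently available. To our knowledge, the choice of client-specific memory lengths and the rate (2) are new.

**Lower Bounds.** Our hard instances adapt the chains and random embeddings of Carmon et al. [13], and the Bernoulli oracles and smooth gates of Arjevani et al. [14]. Splitting a chain into odd and even links goes back to [15] and is used for non-convex problems in [16]. Giving different clients separate chains appears in [3]. We need a construction in which every local objective is $L$-smooth and the dissimilarity does not grow with the chain length, so we prove all its properties directly.

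## 3 A Case Study to Demonstrate the Cost of a Straggler

We first check that (1) reflects the behavior of FedNova and is not slack in its analysis.

**Lemma 1 (Straggler Noise in FedNova).** *Let $\tau_1=1$, and run FedNova with local SGD, any $\eta\in(0,1/L]$ and any $\gamma>0$. There is a one-dimensional problem with identical $L$-smooth quadratic objectives, initial gap $\Delta$ and noise variance at most $\sigma^2$ on which*

$$\min_{t\le T}\mathbb E|F'(x^{(t)})|^2\ge\min\Big\{\frac{L\Delta}2,\ p_1\sigma\sqrt{\frac{L\Delta}{8T}}\Big\}.$$

The proof is in Appendix A. Now take $p_i=1/m$, $\tau_1=1$ and $\tau_2=\dots=\tau_m=m^2$. By Lemma 1, FedNova's coefficient of $\sigma\sqrt{L\Delta/T}$ is of order $1/m$. Dropping the straggler would leave a non-vanishing bias as soon as the objectives differ.

The coefficient in (2) is at most $2m^{-3/2}\le2/\sqrt{\tau_\Sigma}$. Up to a constant, this is the rate of a single machine that draws all $\tau_\Sigma T$ gradients from $F$ itself. In this example, consistency therefore need not cost anything in the leading term.

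## 4 A Theoretical Framework with Client-Specific Memory

### 4.1 An Update Rule with Memory

We study the rule

$$v_i^{(t)}=\Big(1-\frac1{M_i}\Big)v_i^{(t-1)}+\frac1{M_i}d_i^{(t)},\qquad x^{(t+1)}=x^{(t)}-\gamma\sum_{i=1}^mw_iv_i^{(t)}. \tag{5}$$

It has three ingredients.

1. **Local solvers.** Let $g_i^{(t,j)}$ be the stochastic gradient at $x_i^{(t,j)}$. The local iterates are
$$x_i^{(t,k)}=x^{(t)}-\eta\sum_{j<k}a_{i,k,j}\,g_i^{(t,j)},\qquad 0\le k\le\tau_i,$$
with fixed nonnegative vectors $a_{i,k}=(a_{i,k,j})_{j<k}$ and $a_i:=a_{i,\tau_i}\neq0$. The normalized gradient is $d_i^{(t)}=(x^{(t)}-x_i^{(t,\tau_i)})/(\eta\|a_i\|_1)$. Define
$$s_i=\frac{\|a_i\|_1^2}{\|a_i\|_2^2}\le\tau_i,\qquad b_i=\max_{k<\tau_i}\|a_{i,k}\|_2,\qquad c_i=\max_{k<\tau_i}\|a_{i,k}\|_1.$$
Local SGD has $s_i=\tau_i$ and $b_i^2=c_i=\tau_i-1$. The mini-batch solver, which evaluates every gradient at $x^{(t)}$, has $s_i=\tau_i$ and $b_i=c_i=0$. Proximal SGD, local momentum and decaying learning rates also have this form.

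2. **Memory lengths.** Each $M_i$ is a positive integer, and $\bar M=\sum_iw_iM_i$. A client stores the one vector $v_i^{(t)}$ and sends it in place of $d_i^{(t)}$.

3. **Initialization.** The vector $v_i^{(-1)}$ is the mean of $(M_i-1)\tau_i$ stochastic gradients at $x^{(0)}$, or zero if $M_i=1$. This takes $\max_iM_i-1$ preliminary rounds.

### 4.2 Convergence Analysis for Non-Convex Objectives

We use the three assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Stochastic Gradients).** Each oracle call of client $i$ uses a fresh independent sample. It returns an unbiased estimate of $\nabla F_i$ with variance at most $\sigma^2$.

**Assumption 3 (Dissimilarity).** For the weights $w$ in use, there are $\beta\ge1$ and $\kappa\ge0$ with $\sum_iw_i\|\nabla F_i(x)\|^2\le\beta^2\|\nabla\widetilde F(x)\|^2+\kappa^2$ for all $x$.

The bounds involve the quantities

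$$S(w)=\sum_i\frac{w_i^{3/2}}{\sqrt{s_i}},\quad V(w)=\sum_i\frac{w_i^2}{s_i},\quad A_1=\sum_{i:M_i=1}\frac{w_i^2}{s_i},\quad A_2=\sum_{i:M_i>1}\frac{w_i^2}{s_iM_i},$$

$$B_*=\Big(\sum_iw_ib_i\Big)^2,\qquad C_*=\sum_iw_ic_i^2,\qquad D_\eta=64\eta^2L^2(\sigma^2B_*+\kappa^2C_*).$$

**Theorem 1 (Faster Convergence on the Surrogate Objective).** *Let Assumptions 1–3 hold, and let $\eta L\max_ic_i\le\frac12$ and $\eta L\beta\sqrt{C_*}\le\frac1{12}$. If $\gamma L\bar M\le\frac12$, then rule (5) satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\widetilde F(x^{(t)})\|^2\le\frac{4\widetilde\Delta}{\gamma T}+4\gamma L\bar M\sigma^2A_1+16\sigma^2A_2+D_\eta. \tag{6}$$

*In particular, choose*

$$M_i=\min\Big\{T,\ 1+\Big\lfloor\sigma\sqrt{\frac{Tw_i}{L\widetilde\Delta s_i}}\Big\rfloor\Big\},\qquad\gamma=\frac1{2L\bar M}. \tag{7}$$

*Then the method uses at most $2T-1$ rounds in total, and*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\widetilde F(x^{(t)})\|^2\le24\,\sigma S(w)\sqrt{\frac{L\widetilde\Delta}T}+\frac{8L\widetilde\Delta+16\sigma^2V(w)}T+D_\eta. \tag{8}$$

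*For the mini-batch solver, $D_\eta=0$ and Assumption 3 is not needed.*

With $w=p$, this is already a guarantee for the true objective. For other weights we use a uniform version of Assumption 3. Call the objectives **$\kappa$-similar** if Assumption 3 holds with $\beta=1$ and the same $\kappa$ for every $w$. This says that every weighted variance of the local gradients is at most $\kappa^2$. It holds, in particular, if $\|\nabla F_i-\nabla F_0\|\le\kappa$ everywhere for all $i$ and some function $F_0$.

**Theorem 2 (Guarantee for the True Objective).** *Under the conditions of Theorem 1, suppose the objectives are $\kappa$-similar. Replace $\widetilde F,\widetilde\Delta$ by $F,\Delta$ in (6)–(8). Then both bounds hold after adding $17\kappa^2\|p-w\|_1^2$ to their right-hand sides.*

**Discussion.** Optimizing $\gamma$ in (3) gives the leading coefficient $\sqrt{V(w)}$. In (8) it is $S(w)$, and $S(w)\le\sqrt{V(w)}$ by Jensen's inequality. The quantity $V(w)$ now appears only at order $1/T$. With the local learning rate $\eta\propto T^{-1/2}$ of [1], the term $D_\eta$ is also of order $1/T$.

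The gain arises because lag restricts the server step through the weighted average $\bar M$, rather than through the longest memory. Minimizing $\sum_iw_iM_i$ at a fixed noise level $\sum_iw_i^2/(s_iM_i)$ gives $M_i\propto\sqrt{w_i/s_i}$, which explains (7).

In Theorem 2, the factor $\|p-w\|_1^2$ is at most the chi-square divergence in Theorem 2 of [1], though we use a stronger form of the dissimilarity assumption. The surrogate need not be bounded below.

**Recovering the Earlier Bound.** If every $M_i=1$, then (5) is the rule of [1], and the terms of (6) other than $D_\eta$ equal the first two terms of (3). Moreover, $B_*\le B$ and $C_*\le C$ whenever $a_{i,k,j}\le a_{i,\tau_i,j}$ for all $j<k$. This condition holds for local SGD, momentum and decaying learning rates, and the proof in [1] uses it with equality. Thus (6) implies (3) up to absolute constants, and it replaces the maximum in $C$ by an average.

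## 5 FedMemo: A Nearly Optimal Algorithm

FedMemo is rule (5) with local SGD or mini-batch gradients, so $s_i=\tau_i$ from now on. It uses the parameters (7), with $\Delta$ in place of $\widetilde\Delta$, and outputs a uniformly random iterate.

**Wall-Clock Time.** We first keep $w=p$ and compare with (4).

**Corollary 1 (Beyond the Arithmetic Mean).** *Let Assumptions 1 and 2 hold, let $p_i=1/m$, and let client $i$ need $t_i$ seconds per gradient. For $\varepsilon\le L\Delta$, FedMemo reaches $\mathbb E\|\nabla F\|^2\le\varepsilon$ in computation time at most of order*

$$\frac{L\Delta}\varepsilon\,t_{\max}+\frac{L\Delta\sigma^2}{m\varepsilon^2}\Big(\frac1m\sum_i\sqrt{t_i}\Big)^2+\frac{\sigma^2}{m\varepsilon}\cdot\frac1m\sum_it_i.$$

*Proof.* Use rounds of length $t_{\max}$ and mini-batches of size $\tau_i=\lfloor t_{\max}/t_i\rfloor\ge t_{\max}/(2t_i)$. Then

$$t_{\max}S(p)^2\le\frac2m\Big(\frac1m\sum_i\sqrt{t_i}\Big)^2,\qquad t_{\max}V(p)\le\frac2{m^2}\sum_it_i.$$

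Choose $T$ so that each term in (8) is at most $\varepsilon/3$. ∎

When $L_F$ is comparable to $L$, this is never worse than (4) up to constants, and it can be better by a factor of order $m$. When $L_F\ll L$, (4) can still be smaller. The arithmetic mean survives in the $1/\varepsilon$ term, in agreement with the quadratic lower bound of [6].

**Choosing the Aggregation Weights.** For $\kappa$-similar objectives, some inconsistency can help. Put $r_i=p_i/\tau_i$. For $0\le\lambda\le\max_ir_i$, define $\hat r_i=\min\{r_i,\lambda\}$ and

$$\delta(\lambda)=\sum_i(p_i-\lambda\tau_i)_+,\qquad U(\lambda)=\sigma\sqrt{\frac{L\Delta}T}\sum_ip_i\sqrt{\hat r_i}+\frac{\sigma^2}T\sum_ip_i\hat r_i.$$

Both functions are continuous, $U(0)=0$, and $\delta(\max_ir_i)=0$. Hence some $\lambda^*$ satisfies $U(\lambda^*)=\kappa^2\delta(\lambda^*)^2$. Set

$$w_i^*=\min\{p_i,\lambda^*\tau_i\}+\delta(\lambda^*)\,\tau_i/\tau_\Sigma. \tag{9}$$

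These weights sum to one. As $\lambda^*$ grows, they move from $w_i\propto\tau_i$ to the FedNova weights $p_i$.

**Optimality Analysis.** Consider any randomized $T$-round algorithm in which client $i$ makes $\tau_i$ oracle calls per round. A query may depend on shared randomness, on all answers from earlier rounds, and on that client's earlier answers in the current round. The output $\hat x$ may depend on everything.

Let $\mathcal E_T$ be the infimum over these algorithms of the worst-case value of $\mathbb E\|\nabla F(\hat x)\|^2$. The worst case is over $\kappa$-similar problems, in any dimension, that satisfy Assumptions 1 and 2 and have initial gap at most $\Delta$. Define

$$\mathcal R(w)=\sigma S(w)\sqrt{\frac{L\Delta}T}+\frac{\sigma^2V(w)}T+\kappa^2\|p-w\|_1^2.$$

Let $G$ be the number of distinct values of $\lfloor\log_2r_i\rfloor$, so that $G\le2+\log_2(\max_ir_i/\min_ir_i)$.

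**Theorem 3 (Near-Optimality of FedMemo).** *For all $p$, $\tau$, $T\ge1$, $L,\Delta>0$ and $\sigma,\kappa\ge0$,*

$$\min\Big\{L\Delta,\ \frac{\mathcal R(w^*)}{\sqrt G}\Big\}\ \lesssim\ \mathcal E_T\ \lesssim\ \min\Big\{L\Delta,\ \frac{L\Delta}T+\mathcal R(w^*)\Big\}. \tag{10}$$

*If $\max_ip_i\le2/3$, then also $\mathcal E_T\gtrsim\min\{L\Delta/T,\kappa^2\}$. In that case, the upper bound is tight up to a factor of order $\sqrt G$ whenever $\kappa^2T\ge L\Delta$.*

For fixed $\kappa>0$, the minimizers of $\mathcal R$ tend to $p$ as $T\to\infty$, so $\sqrt T\min_w\mathcal R(w)\to\sigma S(p)\sqrt{L\Delta}$. No algorithm can therefore improve the leading term (2) by more than a factor of order $\sqrt G$. This applies to every $\beta\ge1$, since $\kappa$-similar problems satisfy Assumption 3. If the ratios $r_i$ take a bounded number of values, as in Section 3, the gap is a constant however far apart those values are.

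## 6 Concluding Remarks

Averaging each client's gradients over its own time scale improves the leading term of heterogeneous federated optimization, and the resulting rate is nearly optimal among all algorithms. We have not closed the factor $\sqrt G$, and we have not determined the communication term when $\kappa^2T<L\Delta$ or when one client holds most of the weight. The analysis assumes full participation and fixed $\tau_i$, and the tuning uses the problem constants. The gain comes from aggregation, so it does not show that local steps outperform mini-batching. An empirical evaluation is left for future work.

## A Proof of Lemma 1: Straggler Noise in a Quadratic Model

Take $F_i(x)=\mu x^2/2$ with $0<\mu\le L$, and $x^{(0)}=\sqrt{2\Delta/\mu}$. Only client 1 is noisy, with additive noise $\xi^{(t)}\sim\mathcal N(0,\sigma^2)$. FedNova becomes

$$x^{(t+1)}=(1-q)x^{(t)}-\gamma p_1\xi^{(t)},\qquad q=\gamma\mu\sum_i\frac{p_i}{\tau_i}\sum_{k<\tau_i}(1-\eta\mu)^k\in(0,\gamma\mu].$$

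Hence $e_t=\mathbb E(x^{(t)})^2$ satisfies $e_{t+1}=(1-q)^2e_t+\gamma^2p_1^2\sigma^2$.

First let $\mu=\min\{L,1/(2\gamma T)\}$. For $t\le T$ we have $(1-q)^t\ge1/2$, so

$$\mu^2e_t\ge\min\{L\Delta/2,\ \Delta/(4\gamma T)\}.$$

Next let $\mu=L$ and $e_*=\min\{e_0,\gamma p_1^2\sigma^2/(2L)\}$. If $e_t\ge e_*$, then $e_{t+1}\ge[(1-q)^2+2\gamma L]e_*\ge e_*$. By induction,

$$L^2e_t\ge\min\{2L\Delta,\ \gamma Lp_1^2\sigma^2/2\}.$$

The larger of $\Delta/(4\gamma T)$ and $\gamma Lp_1^2\sigma^2/2$ is at least their geometric mean, $p_1\sigma\sqrt{L\Delta/(8T)}$. One of the two problems therefore gives the claim. ∎

## B Proof of Theorems 1 and 2: Convergence with Memory

### B.1 Preliminaries

We treat both theorems together. Let $\Psi$ be $L$-smooth with initial gap at most $\Delta_\Psi$, and suppose $\|\nabla\Psi-\nabla\widetilde F\|\le\varrho$ everywhere. For Theorem 1, take $\Psi=\widetilde F$ and $\varrho=0$.

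For Theorem 2, take $\Psi=F$ and $\varrho=\kappa\|p-w\|_1$. To justify this, apply $\kappa$-similarity with weight $1/2$ on each of two clients, which gives $\|\nabla F_i-\nabla F_j\|\le2\kappa$. The vector $\sum_i(p_i-w_i)\nabla F_i$ is $\frac12\|p-w\|_1$ times a difference of two convex combinations of local gradients. Its norm is thus at most $\varrho$.

For a random vector $Z$ and a random sequence $z$, write

$$|Z|=(\mathbb E\|Z\|^2)^{1/2},\qquad\|z\|_T=\Big(\frac1T\sum_{t=0}^{T-1}|z^{(t)}|^2\Big)^{1/2}.$$

Both satisfy the triangle inequality. Gradients inside $\|\cdot\|_T$ are evaluated along $x^{(t)}$. All second moments below are finite, by Assumptions 1 and 2 and induction. The errors of distinct oracle calls are martingale differences, and hence orthogonal in mean square.

Write $d_i^{(t)}=\nabla F_i(x^{(t)})+\rho_i^{(t)}+\xi_i^{(t)}$. Here $\rho_i^{(t)}$ averages the differences $\nabla F_i(x_i^{(t,j)})-\nabla F_i(x^{(t)})$, and $\xi_i^{(t)}$ averages the oracle errors, both with weights $a_i/\|a_i\|_1$. With $\theta_i=1-1/M_i$, induction on (5) gives

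$$v_i^{(t)}=\nabla F_i(x^{(t)})+\ell_i^{(t)}+\bar\rho_i^{(t)}+\bar\xi_i^{(t)},$$

where

$$\begin{aligned}
\ell_i^{(t)}&=\theta_i\big[\ell_i^{(t-1)}+\nabla F_i(x^{(t-1)})-\nabla F_i(x^{(t)})\big],&\ell_i^{(0)}&=0,\\
\bar\rho_i^{(t)}&=\theta_i\bar\rho_i^{(t-1)}+\rho_i^{(t)}/M_i,&\bar\rho_i^{(-1)}&=0,\\
\bar\xi_i^{(t)}&=\theta_i\bar\xi_i^{(t-1)}+\xi_i^{(t)}/M_i,&\bar\xi_i^{(-1)}&=v_i^{(-1)}-\nabla F_i(x^{(0)}).
\end{aligned}$$

Let $v$, $\ell$ and $\bar\rho$ denote the $w$-weighted sums over clients.

### B.2 Bounding the Noise

Orthogonality gives $|\xi_i^{(t)}|^2\le\sigma^2/s_i$. Since $s_i\le\tau_i$,

$$|\bar\xi_i^{(0)}|^2\le\frac{(M_i-1)\sigma^2}{M_i^2\tau_i}+\frac{\sigma^2}{M_i^2s_i}\le\frac{\sigma^2}{M_is_i}.$$

The last bound holds for all $t\ge0$ by induction, because $\theta_i^2/M_i+1/M_i^2\le1/M_i$. Put $z=\sum_{M_i=1}w_i\xi_i$ and $\zeta=\sum_{M_i>1}w_i\bar\xi_i$. Each $\bar\xi_i^{(t)}$ is a deterministic linear combination of client $i$'s oracle errors. Therefore

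$$\|z\|_T^2\le\sigma^2A_1,\qquad\|\zeta\|_T^2\le\sigma^2A_2,\qquad\mathbb E[z^{(t)}\mid x^{(t)}]=0. \tag{11}$$

### B.3 Bounding the Lag

Assumption 1 and the recursion give $\|\ell_i\|_T\le\theta_i(\|\ell_i\|_T+\gamma L\|v\|_T)$. Rearranging yields $\|\ell_i\|_T\le(M_i-1)\gamma L\|v\|_T$, and hence

$$\|\ell\|_T\le\gamma L(\bar M-1)\|v\|_T. \tag{12}$$

### B.4 Bounding the Local Drift

Fix $i$ and $t$, and let $D=\max_{k<\tau_i}|x_i^{(t,k)}-x^{(t)}|$. Split each stochastic gradient into its oracle error, the gradient $\nabla F_i(x^{(t)})$, and the remaining gradient difference. This gives

$$D\le\eta\big(b_i\sigma+c_i|\nabla F_i(x^{(t)})|+c_iLD\big).$$

Since $\eta Lc_i\le1/2$, we obtain $|\rho_i^{(t)}|\le LD\le2\eta L(b_i\sigma+c_i|\nabla F_i(x^{(t)})|)$.

The recursion for $\bar\rho_i$ gives $\|\bar\rho_i\|_T\le\theta_i\|\bar\rho_i\|_T+\|\rho_i\|_T/M_i$, so $\|\bar\rho_i\|_T\le\|\rho_i\|_T$. Summing over clients and using Cauchy–Schwarz,

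$$\|\bar\rho\|_T\le2\eta L\Big(\sigma\sqrt{B_*}+\Big[C_*\sum_iw_i\|\nabla F_i\|_T^2\Big]^{1/2}\Big).$$

Now apply Assumption 3, the bound $32\eta^2L^2\beta^2C_*\le1/4$, and $\|\nabla\widetilde F\|_T^2\le2\|\nabla\Psi\|_T^2+2\varrho^2$. The result is

$$4\|\bar\rho\|_T^2\le\tfrac12\big(D_\eta+\|\nabla\Psi\|_T^2+\varrho^2\big). \tag{13}$$

For the mini-batch solver, $\bar\rho=0$ and this step is unnecessary.

### B.5 Final Results

Let $u=v-z=\nabla\widetilde F+\ell+\bar\rho+\zeta$. By smoothness and (11),

$$\mathbb E\Psi(x^{(t+1)})\le\mathbb E\Psi(x^{(t)})-\gamma\,\mathbb E\langle\nabla\Psi(x^{(t)}),u^{(t)}\rangle+\frac{\gamma^2L}2|v^{(t)}|^2.$$

Expanding the inner product into squared norms and summing over $t$ gives

$$\|\nabla\Psi\|_T^2+\|u\|_T^2\le\frac{2\Delta_\Psi}{\gamma T}+\|u-\nabla\Psi\|_T^2+\gamma L\|v\|_T^2. \tag{14}$$

By Cauchy–Schwarz with weights $\frac12,\frac14,\frac18,\frac18$,

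$$\|u-\nabla\Psi\|_T^2\le2\|\ell\|_T^2+4\|\bar\rho\|_T^2+8\|\zeta\|_T^2+8\varrho^2.$$

By (11), (12) and $\gamma L\bar M\le1/2$,

$$2\|\ell\|_T^2+\gamma L\|v\|_T^2\le\gamma L\bar M\|v\|_T^2\le\|u\|_T^2+2\gamma L\bar M\sigma^2A_1.$$

Substitute these two bounds and (13) into (14). The term $\|u\|_T^2$ cancels, and rearranging gives

$$\|\nabla\Psi\|_T^2\le\frac{4\Delta_\Psi}{\gamma T}+4\gamma L\bar M\sigma^2A_1+16\sigma^2A_2+D_\eta+17\varrho^2. \tag{15}$$

This proves (6) and its counterpart in Theorem 2.

### B.6 Optimizing the Memory Lengths

With $\gamma=1/(2L\bar M)$, the first three terms of (15) are at most

$$\frac{8L\Delta_\Psi\bar M}T+16\sigma^2\sum_i\frac{w_i^2}{s_iM_i}.$$

If $\sigma=0$, then $\bar M=1$ and (8) follows. Otherwise put $\nu=\sigma\sqrt{T/(L\Delta_\Psi)}$. The choice (7) satisfies $\min\{T,\nu\sqrt{w_i/s_i}\}\le M_i\le1+\nu\sqrt{w_i/s_i}$. Hence

$$\bar M\le1+\nu S(w),\qquad\sum_i\frac{w_i^2}{s_iM_i}\le\frac{V(w)}T+\frac{S(w)}\nu.$$

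Substituting gives (8) and its counterpart. Initialization takes at most $T-1$ rounds. ∎

## C Proof of Theorem 3: Near-Optimality

For the upper bound, apply Theorem 2 with the mini-batch solver, weights $w^*$ and horizon $\lceil T/2\rceil$. This uses at most $T$ rounds. Alternatively, output $x^{(0)}$, for which $\|\nabla F(x^{(0)})\|^2\le2L\Delta$.

The rest of this appendix proves the lower bounds. By translation, assume $x^{(0)}=0$.

### C.1 Constructing a Chain with Bounded Dissimilarity

Fix two smooth nondecreasing functions on $\mathbb R$:

- $\psi$ equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$.
- $\phi$ equals $0$ on $(-\infty,\frac12]$, is constant on $[4,\infty)$, and has $\phi'\ge1$ on $[1,3]$.

For $y\in\mathbb R^N$, with the convention $y_0=3$, and for $j\in[N]$, define

$$Q_j(y)=\sum_{k=j}^N(y_k-1)_+^4,\qquad h_j(y)=-\psi(y_{j-1})\,\psi(3-2Q_j(y))\arctan y_j.$$

Call $j$ *active* at $y$ if $y_{j-1}\ge2$ and $Q_j(y)\le1/2$. If $j$ is not active, then $h_j$ vanishes near $y$. At most one index is active, because $y_{j'-1}\ge2$ forces $Q_j\ge1$ for all $j<j'$.

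At an active index, $\|\nabla Q_j\|^2\le8$ and $\|\nabla^2Q_j\|\le12$. Consequently, one absolute constant $C_0$ bounds the absolute value, gradient norm and Hessian norm of $h_J=\sum_{j\in J}h_j$, for every $N$ and every $J\subseteq[N]$.

Let $f(y)=-(C_0+1)\sum_{j=1}^N\phi(y_j)$. Given an injection $\pi:[N]\to[d]$ and $x\in\mathbb R^d$, put $y_j=x_{\pi(j)}$. For a radius $R\ge\sqrt N$, define

$$\omega(x)=\psi(4-\|x\|^2/R^2),\qquad\Phi(x)=\tfrac18\|x\|^2+\omega(x)f(y),\qquad H_J(x)=\omega(x)h_J(y),$$

and let $H=H_{[N]}$.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that the following hold for $R=(4C_1+1)\sqrt N$.*

1. *The norms $\|\nabla^2\Phi\|$, $\|\nabla^2H_J\|$ and $\|\nabla H_J\|$ are at most $C_1$ everywhere.*
2. *$(\Phi+H)(0)-\inf(\Phi+H)\le C_1N$.*
3. *If $\|x\|\ge R$ or $y_N\le1$, then $\|\nabla(\Phi+H)(x)\|\ge1/4$.*

*Proof.* The value, gradient and Hessian of $f$ are $O(N)$, $O(\sqrt N)$ and $O(1)$. Those of $\omega$ are $O(1)$, $O(1/R)$ and $O(1/R^2)$. By the product rule, one constant $C_1$, valid for all $R\ge\sqrt N$, gives part 1 together with

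$$|\omega(f+h_{[N]})|\le C_1N,\qquad\|\nabla(\omega(f+h_{[N]}))\|\le C_1\sqrt N.$$

Part 2 follows because $(\Phi+H)(0)=0$. If $\|x\|\ge R$, the gradient norm is at least $R/4-C_1\sqrt N\ge1/4$.

Now let $\|x\|<R$ and $y_N\le1$. Then $\omega=1$ near $x$. Let $k\in\{0,\dots,N-1\}$ be the largest index with $y_k>1$.

- If $y_k<3$, then $k\ge1$. The partial derivative of $\Phi+H$ in $y_k$ is at most $\frac34-(C_0+1)+C_0=-\frac14$.
- If $y_k\ge3$, then $k+1$ is the active index, and $Q_{k+1}$ and its gradient vanish. The partial derivative in $y_{k+1}$ is at most $y_{k+1}/4-1/(1+y_{k+1}^2)$. This is at most $-\frac14$ because $y_{k+1}\le1$. ∎

### C.2 Limiting the Progress of an Arbitrary Algorithm

Consider a deterministic procedure that makes $n$ queries. Each query, and the output, is a function of a prescribed set of earlier answers. A query $x$ is answered by $\nabla\Phi(x)+\alpha\nabla H_J(x)$, where the pair $(\alpha,J)$ is fixed in advance for each query.

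Assign *levels* recursively. The level of a query or of the output is the largest level of an answer it may use, or zero if there is none. The answer to a level-$k$ query has level $k+1$ if $\alpha\ne0$ and $k+1\in J$. Otherwise it has level $k$.

**Lemma 3.** *Let $d\ge N+16R^2N(n+1)$, and let $\pi$ be uniformly random. If the output $\hat x$ has level less than $N$, then $\|\nabla(\Phi+H)(\hat x)\|\ge1/4$ with probability at least $1/2$.*

*Proof.* Call $x$ *$k$-blind* if $\|x\|^2>2R^2$, or if $y_j<1/2$ for all $j>k$. The $k$-blind points form an open set, which grows with $k$.

Define $\Phi^{[k]}$ and $H_J^{[k]}$ by replacing $y_j$ with $0$ for $j>k$ in the arguments of $f$ and $h_J$. These functions depend on $\pi$ only through $\pi(1),\dots,\pi(k)$. On the $k$-blind set,

$$\Phi=\Phi^{[k]},\qquad H_J=H_J^{[k+1]},\qquad\text{and}\quad H_J=H_J^{[k]}\ \text{ if }k+1\notin J. \tag{16}$$

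Indeed, $\omega$ vanishes when $\|x\|^2>2R^2$. In the other case, the coordinates beyond $k$ contribute nothing to $f$ or to any $Q_j$, and $h_j=0$ for $j\ge k+2$.

Consider an auxiliary run in which each level-$k$ answer is computed from $\Phi^{[k]}$ and $H_J^{[k]}$. By induction, every level-$k$ query or output of this run is a function of $\pi(1),\dots,\pi(k)$. If its squared norm is at most $2R^2$, it has at most $8R^2$ coordinates that are $\ge1/2$. Given $\pi(1),\dots,\pi(k)$, each later $\pi(j)$ is uniform on the $d-k$ unused coordinates. So the point fails to be $k$-blind with probability at most $8R^2N/(d-N)$.

By a union bound, all $n+1$ points are blind at their own levels with probability at least $1/2$. On this event, (16) shows inductively that the auxiliary and true runs coincide. The output is then $(N-1)$-blind, and Lemma 2(3) applies. ∎

Below, *rescaling by $(\epsilon,L')$* replaces a function $P$ by $\widehat P(x)=(\epsilon^2/L')P(L'x/\epsilon)$. This multiplies gradients by $\epsilon$ and Hessians by $L'$. Dimensions are always taken large enough for Lemma 3. A lower bound on the average error over random injections implies the same bound for some fixed choice of them.

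### C.3 The Communication Term

Suppose $\max_ip_i\le2/3$ and $\kappa>0$. Some set $I$ of clients has mass $P\in[\frac13,\frac23]$: take one client of weight at least $1/3$ if there is one, and otherwise add clients until the mass reaches $1/3$.

Let $N=T+1$, and rescale with

$$\epsilon^2=\frac{\min\{L\Delta/T,\kappa^2\}}{9C_1^2},\qquad L'=\frac L{4C_1}.$$

Give the clients in $I$ the objective $\widehat\Phi+\widehat H_{\rm odd}/P$, and the others $\widehat\Phi+\widehat H_{\rm even}/(1-P)$. All gradients are exact, and $F=\widehat\Phi+\widehat H$. By Lemma 2, the objectives are $L$-smooth and the gap is at most $4C_1^2(T+1)\epsilon^2/L\le\Delta$. They are $\kappa$-similar because $\|\nabla F_i-\nabla\widehat\Phi\|\le3C_1\epsilon\le\kappa$.

No client holds two consecutive links, so the largest level grows by at most one per round. Conditioning on the algorithm's randomness and applying Lemma 3 gives $\mathcal E_T\ge\epsilon^2/32$, as claimed.

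### C.4 Two Families of Noisy Problems

If $\sigma=0$, then $\mathcal R(w^*)=0$ by (20) below, and there is nothing left to prove. Assume $\sigma>0$.

**Lemma 4.** *Let $I_l$ be disjoint nonempty sets of clients, with $P_l=\sum_{i\in I_l}p_i$ and $\tau(I_l)=\sum_{i\in I_l}\tau_i$. Suppose that numbers $\epsilon_l>0$ and integers $N_l\ge1$ satisfy*

$$\text{(a) }\sum_l\frac{2C_1^2N_l\epsilon_l^2}{LP_l}\le\Delta,\qquad\text{(b) }2C_1^2T\tau(I_l)\epsilon_l^2\le N_l\sigma^2P_l^2,\qquad\text{(c) }C_1\epsilon_l\le\kappa P_l.$$

*Then $\mathcal E_T\ge\frac1{64}\sum_l\epsilon_l^2$. Condition (c) can be dropped if one set contains all clients.*

*Proof.* For each $l$, use a separate block of variables $x_l$ and a chain of length $N_l$ with an independent random injection. Rescale it by $(\epsilon_l,LP_l/(2C_1))$. Put $F_0(x)=\sum_l\widehat\Phi_l(x_l)$, and let

$$F_i(x)=F_0(x)+\widehat H_l(x_l)/P_l\qquad(i\in I_l).$$

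Any remaining client receives $F_0$. Then $F=\sum_l(\widehat\Phi_l+\widehat H_l)$.

Each local Hessian is block diagonal, with blocks of norm at most $\frac12LP_l(1+1/P_l)\le L$. Condition (a) bounds the initial gap, and (c) gives $\|\nabla F_i-\nabla F_0\|\le\kappa$. If one set contains all clients, the objectives are identical and (c) is not needed.

The oracle of $i\in I_l$ returns $\nabla F_0+\xi\,\nabla\widehat H_l/(q_lP_l)$, where

$$\xi\sim\mathrm{Bernoulli}(q_l),\qquad q_l=\min\{1,\ C_1^2\epsilon_l^2/(\sigma^2P_l^2)\}.$$

It is unbiased, with variance at most $(1/q_l-1)C_1^2\epsilon_l^2/P_l^2\le\sigma^2$. The remaining clients have exact oracles.

Fix $l$. By (b), the expected number of calls from $I_l$ with $\xi=1$ is at most $N_l/2$. By Markov's inequality, there are fewer than $N_l$ such calls with probability at least $1/2$.

Condition on all Bernoulli variables, the algorithm's randomness, and the injections of the other blocks. The answers in the other blocks are now known functions of the queries. Order the calls round by round, and let each query use all earlier answers. In block $l$ this is a procedure as in C.2, whose output level is at most the number of successful calls from $I_l$. Lemma 3 therefore gives

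$$\mathbb E\|\nabla_{x_l}F(\hat x)\|^2\ge\tfrac12\cdot\tfrac12\cdot\epsilon_l^2/16.$$

Summing over $l$ completes the proof. ∎

**Lemma 5.** *If $\sum_ip_iu_i=1$, then*

$$\mathcal E_T\ge\frac1{16}\min\Big\{L\Delta,\ \frac{\kappa^2}{(\max_iu_i-\min_iu_i)^2},\ \frac{\sigma^2}{T\sum_i\tau_iu_i^2}\Big\},$$

*where the middle term is omitted if $u$ is constant.*

*Proof.* We use Le Cam's two-point method. Let $4\epsilon^2$ equal the minimum above. Consider the two problems $F_i^\pm(x)=Lx^2/2\pm\epsilon u_ix$ with additive $\mathcal N(0,\sigma^2)$ gradient noise. Both are $\kappa$-similar and have gap $\epsilon^2/(2L)\le\Delta$.

By the chain rule, the Kullback–Leibler divergence between the two transcripts is $2T\epsilon^2\sum_i\tau_iu_i^2/\sigma^2\le1/2$. Pinsker's inequality gives $\mathbb P_+(\hat x\ge0)+\mathbb P_-(\hat x<0)\ge1/2$. On each of these events, the corresponding gradient has magnitude at least $\epsilon$. One of the two problems therefore has error at least $\epsilon^2/4$. ∎

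### C.5 Grouping Clients by Speed

Fix $\lambda>0$ with $\kappa\delta>0$, where $\delta=\delta(\lambda)$. Put

$$X=\sum_ip_i\sqrt{\hat r_i},\qquad Y=\sum_ip_i\hat r_i.$$

The clients with $\hat r_i=\lambda$ have total weight at least $\delta$, so $Y\ge\lambda\delta$. Also, $\tau_i\hat r_i\le p_i$. Thus $u_i=\hat r_i/Y$ satisfies $0\le u_i\le1/\delta$ and $\sum_i\tau_iu_i^2\le1/Y$. Lemma 5 gives

$$\mathcal E_T\gtrsim\min\{L\Delta,\ \kappa^2\delta^2,\ \sigma^2Y/T\}. \tag{17}$$

Next, group the clients by the value of $\lfloor\log_2\hat r_i\rfloor$. There are at most $G$ groups $I_l$, and in each of them $\mu_l\le\hat r_i<2\mu_l$ for a power of two $\mu_l$. With $W=\sum_lP_l^2\mu_l$, we have

$$\tau(I_l)\le P_l/\mu_l,\qquad X\le\sqrt{2GW},\qquad W\ge\delta^2\max_l\mu_l.$$

The second inequality is Cauchy–Schwarz. The third holds because the top group has mass at least $\delta$. Define

$$\epsilon^2=\frac{\min\{\kappa^2\delta^2,\ \sigma\sqrt{L\Delta W/T}\}}{4C_1^2},\qquad\epsilon_l^2=\epsilon^2\frac{P_l^2\mu_l}W,\qquad N_l=\Big\lfloor\frac{L\Delta P_l}{2C_1^2\epsilon^2}\Big\rfloor.$$

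Call a group *long* if $N_l\ge1$. The long groups satisfy the conditions of Lemma 4:

- Condition (a) holds because $\sum_l\epsilon_l^2\le\epsilon^2$.
- In (b), the left side is at most $2C_1^2TP_l^3\epsilon^2/W$, and the right side is at least $L\Delta\sigma^2P_l^3/(4C_1^2\epsilon^2)$. It suffices that $8C_1^4\epsilon^4\le L\Delta\sigma^2W/T$, which holds by the choice of $\epsilon$.
- Condition (c) holds because $\epsilon_l/P_l=\epsilon\sqrt{\mu_l/W}\le\epsilon/\delta\le\kappa/C_1$.

If the long groups contribute at least half of $W$, Lemma 4 gives $\mathcal E_T\ge\epsilon^2/128$.

Otherwise, the other groups contribute at least half of $W$. Each has $P_l<2C_1^2\epsilon^2/(L\Delta)$, and $\sum_lP_l\mu_l\le Y$. Hence

$$W\le\frac{4C_1^2\epsilon^2Y}{L\Delta}\le\sigma Y\sqrt{\frac W{L\Delta T}}.$$

This rearranges to $\sigma\sqrt{L\Delta W/T}\le\sigma^2Y/T$, so (17) applies.

In both cases, $\mathcal E_T\gtrsim\min\{L\Delta,\kappa^2\delta^2,\sigma\sqrt{L\Delta W/T}\}$. Combining this with (17) and $X\le\sqrt{2GW}$ yields

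$$\mathcal E_T\gtrsim\min\{L\Delta,\ \kappa^2\delta(\lambda)^2,\ U(\lambda)/\sqrt G\}. \tag{18}$$

Finally, repeat the argument with one group containing all clients. Take $P_1=1$, $\mu_1=W=Y=1/\tau_\Sigma$ and $u\equiv1$. The objectives in Lemmas 4 and 5 are then identical, so the terms involving $\kappa$ are omitted. For every $\kappa\ge0$, this gives

$$\mathcal E_T\gtrsim\min\{L\Delta,U_0\},\qquad U_0=\sigma\sqrt{\frac{L\Delta}{\tau_\Sigma T}}+\frac{\sigma^2}{\tau_\Sigma T}. \tag{19}$$

### C.6 Final Results

Set $\lambda=\lambda^*$. The weights (9) can be written as $w_i^*=\tau_i\hat r_i+\delta\tau_i/\tau_\Sigma$, with $\tau_i\hat r_i\le p_i$ and $\delta\le1$. Convexity of $a\mapsto a^{3/2}$ and $a\mapsto a^2$ gives

$$S(w^*)\le\sqrt2\,\big(X+\tau_\Sigma^{-1/2}\big),\qquad V(w^*)\le2Y+2/\tau_\Sigma.$$

Moreover, $\|p-w^*\|_1\le2\delta$. Since $\kappa^2\delta^2=U(\lambda^*)$, we obtain

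$$\mathcal R(w^*)\le6U(\lambda^*)+2U_0. \tag{20}$$

If $U(\lambda^*)=0$, then (19) and (20) prove the lower bound in (10). Otherwise $\lambda^*>0$ and $\kappa\delta>0$, so (18) gives $\mathcal E_T\gtrsim\min\{L\Delta,U(\lambda^*)/\sqrt G\}$. Together with (19) and (20), this again proves the lower bound in (10).

When $\max_ip_i\le2/3$ and $\kappa^2T\ge L\Delta$, Section C.3 supplies the remaining term $L\Delta/T$. This gives the last statement of Theorem 3. ∎
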